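# Parametric or nonparametric: the information limit for stationary time series with spectral gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Focused model selection for time series measures parametric models against the integrated periodogram, which is efficient when the spectral density is suitably positive. We show that it is not efficient when the spectrum has a gap, and we find what replaces it. The setting is a zero-mean stationary Gaussian series with square-integrable spectral density $g$, and a focus parameter $\int hg$ with $h$ of bounded variation. We construct one corrected periodogram, using no knowledge of the spectrum, whose limiting variance is at most $4\pi\int h^2g^2/w$ in place of the classical $4\pi\int h^2g^2$. Here $w\ge1$ is the density of the logarithmic equilibrium measure of the support of $g$. Under a regularity condition, met when the support is a finite union of bands on which $g>0$ almost everywhere, this variance is attained exactly and is the local asymptotic minimax bound. The limit law persists under all contiguous stationary Gaussian alternatives. If vanishing white noise of level $e^{-2\tau n+o(n)}$ is added, the same estimator attains the corresponding sharp bound under the same condition, and a gap yields a gain precisely when $\tau>0$. For the variance of a noise-free flat low-pass series, a correct one-parameter model improves on the periodogram by a factor that is unbounded as the band narrows. It improves on the corrected periodogram by at most $\pi^2/8$.

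## 1. Introduction and summary

The focused information criterion (FIC) of Claeskens and Hjort (2003) ranks models by how precisely they estimate a chosen quantity. Jullum and Hjort (2017) added a nonparametric candidate to the comparison, and Hermansen, Hjort and Jullum (2015) developed this version for stationary time series. Such a comparison shows what a parametric assumption is worth only if the nonparametric candidate uses the data fully. This paper asks whether it does.

Let $y_1,\ldots,y_n$ come from a zero-mean stationary Gaussian process with spectral measure $G$ and spectral density $g\in L^2$. Consider focus parameters
$$\mu(G;h)=\int_{-\pi}^{\pi}h\,dG,$$
with $h$ even and of bounded variation. These include the covariances $C(k)$ and the energy in a frequency band. The usual nonparametric estimator is $\hat\mu_{\rm np}=\int hI_n$, where $I_n(\omega)=(2\pi n)^{-1}|\sum_t y_te^{i\omega t}|^2$. It is asymptotically normal with variance $v_{\rm np}/n$, where
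$$v_{\rm np}=4\pi\int_{-\pi}^{\pi}h^2g^2\,d\omega; \tag{1.1}$$
see Avram (1988) and the survey by Ginovyan and Taqqu (2021).

Formula (1.1) is also the accepted efficiency bound. Versions of this result appear in Hasminskii and Ibragimov (1986), Dahlhaus and Wefelmeyer (1996) and Tsang (2026). Porat (1987) and Kakizawa and Taniguchi (1994) compare it with parametric bounds. All of this work imposes conditions that prevent $g$ from vanishing on an interval. Hermansen, Hjort and Jullum likewise take $g$ bounded away from zero.

The answer changes when $g$ does vanish on an interval. Let $E$ be the support of $G$, viewed as a subset of the unit circle. Let $\nu$ be the probability measure on $E$ with least logarithmic energy, and let $w$ be the density of its absolutely continuous part relative to $d\omega/2\pi$. We show that (1.1) is to be replaced by
$$v^*=4\pi\int_E\frac{h^2g^2}{w}\,d\omega. \tag{1.2}$$
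The results are as follows.

1. A single corrected periodogram has limiting variance at most $v^*$, for every $g\in L^2$ and every $h$ as above. This holds under all contiguous sequences of stationary Gaussian alternatives, so the gain is not superefficiency of the Hodges type (Theorem 2).
2. Under the regularity condition (R) of Section 2.1, its limiting variance is exactly $v^*$, and no estimator does better in the local asymptotic minimax sense (Theorems 1 and 2).
3. We have $v^*\le v_{\rm np}/\{1+\log(1/\operatorname{cap}E)\}$, where $\operatorname{cap}$ is logarithmic capacity. Any gap therefore helps with every focus having $v_{\rm np}>0$, even one concentrated far from the gap.
4. The first two results extend to a vanishing white noise floor of level $e^{-2\tau n+o(n)}$, with $\nu$ replaced by a weighted equilibrium measure. The estimator does not need to know $\tau$. The gain is positive for every $\tau>0$ and zero for $\tau=0$.

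Three observations suffice to see where the extra information lies. Suppose the series has unit variance and a flat spectrum on $[-\Omega,\Omega]$. The estimator
$$y_2^2+\frac{5}{8\Omega^2}\,(y_1^2-2y_2^2+y_3^2)$$
is unbiased for $C(0)$ under every zero-mean stationary model. As $\Omega\to0$ its variance tends to $7/6$, while that of the sample variance tends to $2$. A quadratic form with mean zero and very large coefficients can thus have moderate variance, and can cancel part of the error of the usual estimator. Our construction finds enough such forms to reach the information limit, and lets the data decide which are safe to use.

Band-limited Gaussian processes are known to be exceptional for detection (Slepian, 1958) and for prediction (Rosenblatt, 1957). The exponential decay of their prediction error is governed by capacity; see Babayan, Ginovyan and Taqqu (2021). Optimising an unbiased quadratic form at a given covariance goes back to Rao (1971). From approximation theory we borrow the method of polynomial inverse images and the role of $w$ as the sharp factor in Bernstein's inequality (Totik, 2001; Christiansen, Simon and Zinchenko, 2017). We also use the weak convergence of Christoffel–Darboux kernels (Simon, 2009; Berman, Boucksom and Witt Nyström, 2011). To our knowledge, the bound (1.2), its attainability and its dependence on the noise floor are new.

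Section 2 sets up the model and the potential theory. Section 3 proves the lower bound, and Section 4 constructs the estimator. Section 5 draws the consequences for comparing parametric and nonparametric candidates. Section 6 discusses limitations.

## 2. Estimation and approximations

### 2.1. The model

We identify $\omega$ with the point $e^{i\omega}$ of the unit circle $\mathbb T$. We write $|\omega-\lambda|$ for arc distance and $dm=d\omega/2\pi$. Throughout, $g\in L^2$ is even, nonnegative and not almost everywhere zero, and $E$ is the support of $dG=g\,d\omega$.

The observed series has spectral measure $G_n$ with density $g_n=g+\varepsilon_n$. Either $\varepsilon_n=0$, in which case we put $\tau=\infty$, or
$$0<\varepsilon_n\to0\quad\text{and}\quad \frac1{2n}\log\frac1{\varepsilon_n}\to\tau\in[0,\infty). \tag{2.1}$$
Put $Q=0$ on $E$ and $Q=\tau$ off $E$. This function is lower semicontinuous. For a symmetric measure $H$, let $\Sigma_n(H)$ be the associated $n\times n$ Toeplitz matrix. We abbreviate the positive definite matrix $\Sigma_n(G_n)$ to $\Sigma$.

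The lower bound uses the following condition.

**(R)** Either $\tau=0$, or there are constants $c_n=e^{o(n)}$ such that $\sup_E|P|^2\le c_n\int|P|^2dG$ for all complex polynomials $P$ of degree less than $n$.

The second alternative is the Bernstein–Markov property. It holds if $E$ is a finite union of arcs, possibly the whole circle, and $g>0$ almost everywhere on $E$ (Stahl and Totik, 1992, Theorems 3.2.3 and 4.1.1). Since $|P|^2\le n\int|P|^2dm$ on $\mathbb T$, condition (R) gives
$$\sup_{\mathbb T}|P|^2e^{-2nQ}\le e^{o(n)}\int|P|^2dG_n,\qquad\text{uniformly over }\deg P<n. \tag{2.2}$$

### 2.2. Quadratic forms

Relabel the observations so that they include $y_t$ for $|t|\le\lfloor(n-1)/2\rfloor$. A *kernel of degree $r$* is a real function
$$A(\omega,\lambda)=\sum_{|s|,|t|\le r}a_{st}e^{is\omega-it\lambda}$$
with a real symmetric coefficient matrix. A real trigonometric polynomial in two variables is a kernel if it is unchanged both by swapping the variables and by reversing both signs. Write $A[y]=\sum a_{st}y_sy_t$. For a cosine polynomial $P=\sum p_te^{it\omega}$, similarly write $P[y]=\sum p_ty_t$.

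Under a spectral measure $H$,
$$\mathbb E\,A[y]=\int A(\omega,\omega)\,dH(\omega),\qquad \operatorname{Var}A[y]=2\iint A^2\,dH\,dH. \tag{2.3}$$
A kernel with diagonal $h$ thus gives an unbiased estimator of $\mu(H;h)$ for every $H$.

The centred form is distributed as $\sum\lambda_i(Z_i^2-1)$. Here the $Z_i$ are independent standard normals and the $\lambda_i$ are the eigenvalues of the integral operator $A$ on $L^2(H)$. If $v_n=n\operatorname{Var}A_n[y]$ is bounded and $\sqrt n\max|\lambda_i|\to0$, expansion of the characteristic function gives
$$\mathbb E\exp\{it\sqrt n(A_n[y]-\mathbb E A_n[y])\}=e^{-v_nt^2/2}+o(1). \tag{2.4}$$

### 2.3. The equilibrium measure

For probability measures $\sigma$ on $\mathbb T$, let
$$J(\sigma)=\iint\log\frac1{|\zeta-\xi|}\,d\sigma(\zeta)\,d\sigma(\xi)+2\int Q\,d\sigma .$$
We use three results from Saff and Totik (1997, Theorems I.1.3, III.2.1 and III.3.1).

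* **(P1)** $J$ has a unique minimiser $\nu$, and $J(\nu)$ is finite. For some constant $\gamma$, the function $u(z)=\gamma+\int\log|z-\xi|\,d\nu(\xi)$ satisfies $u\ge Q$ on the support of $\nu$, and $u\le Q$ on $\mathbb T$ outside a set of capacity zero.
* **(P2)** If $\deg P\le k$ and $|P|\le e^{kQ}$ on $\mathbb T$, then $|P|\le e^{ku}$ everywhere.
* **(P3)** The minimum of $\sup_{\mathbb T}|P|e^{-kQ}$ over monic $P$ of degree $k$ is $e^{-k\gamma+o(k)}$.

Uniqueness makes $\nu$ symmetric. The maximum principle for potentials gives $u\ge0$ everywhere, so $u=0$ almost everywhere on $E$. When $\tau=\infty$, $\nu$ is the ordinary equilibrium measure of $E$ and $\gamma=\log(1/\operatorname{cap}E)$.

For every $\tau$, let $w$ be the density of the absolutely continuous part of $\nu$ relative to $m$, and define $v^*$ by (1.2).

**Lemma 1.** *For almost every $\zeta\in E$,*
$$w(\zeta)=1+4\int\frac{u(\xi)}{|\xi-\zeta|^2}\,dm(\xi)\ \ge\ 1+\gamma. \tag{2.5}$$
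*If $E=\mathbb T$ or $\tau=0$, then $w=1$. Otherwise $\gamma>0$.*

*Proof.* In the unit disc, $\log|z-\xi|$ is the Poisson integral of its boundary values. By Fubini's theorem so is $u$, and $\int u\,dm=u(0)=\gamma$. Differentiation gives
$$2r\,\partial_r u(r\zeta)=1-\int\frac{1-r^2}{|\xi-r\zeta|^2}\,d\nu(\xi).$$
By Fatou's theorem, for almost every $\zeta\in E$ the last integral tends to $w(\zeta)$ and $u(r\zeta)\to0$ as $r\uparrow1$. Hence $u(r\zeta)/(1-r)\to\{w(\zeta)-1\}/2$.

On the other hand, $r/|\xi-r\zeta|^2$ increases with $r$. Monotone convergence therefore gives
$$\frac{u(r\zeta)}{1-r}=(1+r)\int\frac{u(\xi)\,dm(\xi)}{|\xi-r\zeta|^2}\to2\int\frac{u(\xi)\,dm(\xi)}{|\xi-\zeta|^2}. \tag{2.6}$$
This proves the identity. The inequality follows from $|\xi-\zeta|\le2$.

If $Q\equiv0$, then $\nu=m$. Conversely, if $\gamma=0$, then $u=0$ in the disc, which forces $\nu=m$. Then $u=0$ on $\mathbb T$, and (P1) gives $Q\equiv0$. ∎

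### 2.4. Approximation by filters

Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind, and put $\alpha(x)=\operatorname{arccosh}\max(1,|x|)$. For real $x$,
$$|T_k(x)|\le e^{k\alpha(x)},\qquad |U_{k-1}(x)|\le ke^{k\alpha(x)},\qquad |T_k(x)|\ge\tfrac12e^{k\alpha(x)}\ \text{ if }|x|\ge1. \tag{2.7}$$
For a real cosine polynomial $p$ of degree $d\ge1$, define
$$w_p(\omega)=\frac{|p'(\omega)|}{d\sqrt{1-p(\omega)^2}}\qquad\text{where }|p(\omega)|<1.$$
Call $p$ *feasible* if $|p|\le1$ on $E$ and $\max_{\mathbb T}\alpha(p)<2d\tau$.

**Lemma 2.** *If $\tau>0$, there is a sequence of feasible polynomials along which $\liminf w_p\ge w$ almost everywhere on $E$.*

*Proof.* Take $d$ so large that $e^{2d\tau}\ge3$. Among cosine polynomials with leading term $\cos d\omega$, let $q_d$ minimise
$$\|q\|_*=\max\Big\{\sup_E|q|,\ 3e^{-2d\tau}\sup_{\mathbb T}|q|\Big\}.$$
Put $p=q_d/\|q_d\|_*$. It is feasible, because $\alpha(x)\le\log(2|x|)$ for $|x|\ge1$.

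Let $P$ be the minimiser in (P3) for $k=2d-1$. By symmetry we may take its coefficients real. On the circle, $\operatorname{Re}\{z^{1-d}P(z)\}$ is a cosine polynomial with leading term $\cos d\omega$. Consequently
$$\|q_d\|_*\le e^{-2d\gamma+o(d)}. \tag{2.8}$$

Consider the points of $[0,\pi]$ at which one of the two constraints in $\|p\|_*\le1$ is an equality. There are $d+1$ of these at which $p$ alternates in sign. Otherwise some polynomial in $\cos\omega$ of degree less than $d$ would have the sign of $p$ at all such points, and subtracting a small multiple of it would lower the norm.

At the alternation points $|p|\ge1$. So $p$, as a polynomial in $\cos\omega$, takes each value in $(-1,1)$ at $d$ points of $(-1,1)$. Extend $p$ to a Laurent polynomial in $z$. By continuity of roots, $p(z)\in[-1,1]$ only if $z\in\mathbb T$.

Choose the branch with $|x+\sqrt{x^2-1}|\ge1$, and set
$$u_d(z)=\tfrac12\log|z|+\frac1{2d}\log\Big|p(z)+\sqrt{p(z)^2-1}\Big|.$$
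This function is harmonic in the disc, with a removable singularity at zero. It is continuous up to the boundary, where it equals $\alpha(p)/(2d)$. By (2.8),
$$\int u_d\,dm=u_d(0)=-\frac1{2d}\log\|q_d\|_*\ge\gamma-o(1).$$
Apply (P2) to $z^{kd}T_k(p(z))$, which has degree $2kd$, and let $k\to\infty$. By (2.7) this gives $u_d\le u$ on $\mathbb T$. As $\int u\,dm=\gamma$, we obtain $u_d\to u$ in $L^1(m)$, and almost everywhere along a subsequence.

At a point $\zeta\in\mathbb T$ with $|p(\zeta)|<1$, differentiation gives $u_d(r\zeta)/(1-r)\to\{w_p(\zeta)-1\}/2$. The argument in (2.6) then yields
$$w_p(\zeta)=1+4\int\frac{u_d(\xi)}{|\xi-\zeta|^2}\,dm(\xi).$$
For each $d$ this covers all but finitely many points of $E$. Fatou's lemma and (2.5) finish the proof. ∎

## 3. The information bound

For a cosine polynomial $\varphi$, put
$$B_n(\varphi)=\Sigma^{-1/2}\,\Sigma_n(\varphi G_n)\,\Sigma^{-1/2}.$$
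This matrix represents multiplication by $\varphi$, compressed to the polynomials of degree less than $n$ in $L^2(G_n)$. Its operator norm is at most $\|\varphi\|_\infty$. The next lemma is a form of the known convergence of Christoffel–Darboux kernels cited in Section 1. We give a proof covering our varying measures.

**Lemma 3.** *Under (R), $n^{-1}\operatorname{Tr}B_n(\varphi)^2\to\int\varphi^2d\nu$.*

*Proof.* If $\varphi$ has degree $k$, then $B_n(\varphi)^2-B_n(\varphi^2)$ has rank at most $2k$ and bounded norm. Also $\operatorname{Tr}B_n(\varphi^2)=\int\varphi^2k_n\,dG_n$, where $k_n$ is the sum of the squared moduli of the first $n$ orthonormal polynomials of $G_n$. It therefore suffices to show that $n^{-1}k_n\,dG_n\to\nu$ weakly.

Let $\Delta=\prod_{i<l}(\zeta_i-\zeta_l)$, and let $\Pi_n$ be the probability measure proportional to $|\Delta|^2dG_n^{\otimes n}$. Writing $\Delta$ as a multiple of a determinant of orthonormal polynomials shows that the one-point marginal of $\Pi_n$ is $n^{-1}k_n\,dG_n$.

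Put $W=|\Delta|^2\exp\{-2n\sum_iQ(\zeta_i)\}$. Apply (2.2) in each variable, and bound $\sup\log W$ below by its mean under $\nu^{\otimes n}$. This gives
$$\int|\Delta|^2dG_n^{\otimes n}\ge e^{-o(n^2)}\sup W\ge e^{-n^2J(\nu)-o(n^2)}.$$
The measure $e^{2nQ}dG_n$ has total mass at most $e^{o(n)}$. Hence, for each $\eta>0$,
$$\Pi_n\{W\le e^{-n^2(J(\nu)+\eta)}\}\le e^{-\eta n^2+o(n^2)}\to0 .$$

Now take any configurations with $-n^{-2}\log W\le J(\nu)+o(1)$ whose empirical measures converge to some $\sigma$. Truncate the logarithmic kernel at level $R$, so that the diagonal contributes $R/n$. Let $n\to\infty$, using lower semicontinuity of $Q$, and then let $R\to\infty$. We get $J(\sigma)\le J(\nu)$, so $\sigma=\nu$. Thus the empirical measure tends to $\nu$ in $\Pi_n$-probability, and so does its mean. ∎

**Theorem 1.** *Assume the model of Section 2.1 and condition (R), and let $h$ be even and of bounded variation. For a nonzero cosine polynomial $\varphi$, put $G_{n,s}=(1+s\varphi/\sqrt n)G_n$.*

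*(i) This family is locally asymptotically normal, with Fisher information $\frac12\int\varphi^2d\nu$.*

*(ii) Let $\hat\mu_n$ be any estimators, and let $\ell(x)\ge0$ be a continuous nondecreasing function of $|x|$. With $Z$ standard normal,*
$$\sup_\varphi\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|s|\le c}\mathbb E_{G_{n,s}}\ell\big(\sqrt n\{\hat\mu_n-\mu(G_{n,s};h)\}\big)\ge\mathbb E\,\ell(\sqrt{v^*}Z).$$

*(iii) If the kernels $A_n$ have uniformly bounded diagonals tending to $h$ almost everywhere, then $\liminf n\operatorname{Var}_{G_n}A_n[y]\ge v^*$.*

*Proof.* Write $B=B_n(\varphi)$ and $z=\Sigma^{-1/2}y$. Since $B$ is bounded in operator norm, the log-likelihood ratio under $G_n$ is
$$\frac{s}{2\sqrt n}(z^{\rm t}Bz-\operatorname{Tr}B)-\frac{s^2}{4n}\operatorname{Tr}B^2+o_p(1).$$
Lemma 3 and the expansion (2.4) give (i).

We have $\sqrt n\{\mu(G_{n,s};h)-\mu(G_n;h)\}\to s\int h\varphi\,dG$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the risk in this family from below by that of a centred normal error with variance
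$$v(\varphi)=2\Big(\int h\varphi\,dG\Big)^2\Big/\int\varphi^2d\nu .$$
By Lemma 1, $G\ll\nu$. The derivative $f=dG/d\nu$ equals $2\pi g/w$ almost everywhere on $E$, and vanishes off $E$ and on the singular part of $\nu$. It lies in $L^2(\nu)$. Cosine polynomials are dense among the even functions in $L^2(\nu)$, so
$$\sup_\varphi v(\varphi)=2\int h^2f^2d\nu=v^*.$$
This proves (ii).

For (iii), write $A_n[y]=z^{\rm t}\mathbf Az$. Then
$$\Big\{\int A_n(\omega,\omega)\varphi(\omega)\,dG_n(\omega)\Big\}^2=(\operatorname{Tr}\mathbf AB)^2\le\tfrac12\operatorname{Var}A_n[y]\cdot\operatorname{Tr}B^2 .$$
Let $n\to\infty$ and take the supremum over $\varphi$. ∎

**Remark 1.** Whittle's formula would give the information in (i) as $\frac12\int\varphi^2dm$, integrated over the frequencies that carry energy. In the noise-free case this counts $n\,m(E)$ informative degrees of freedom. The exact likelihood has all $n$ of them, distributed over $E$ according to $\nu$.

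## 4. A corrected periodogram

### 4.1. Deriving unbiased estimators

A *filter* is a pair $a=(p,\rho)$, where $p$ is a cosine polynomial of degree $d\ge1$ with rational coefficients and $\rho\in(0,1)$ is rational. For an integer $M$ and a spectral measure $H$, put
$$F_a=\{|p|\le\rho^{-1/2}\},\qquad w_a=w_{\rho p},\qquad V_a(H)=\int T_{\lfloor M/d\rfloor}(p)^2\,dH .$$
On $F_a$ we have $|\rho p|\le\sqrt\rho<1$, so $w_a$ is continuous there.

For a finite set $S$ of filters, let $F_S=\bigcap_{a\in S}F_a$, with $F_\emptyset=\mathbb T$. Put $w_S=\max(1,\max_{a\in S}w_a)$ on $F_S$, and $1/w_S=0$ off $F_S$. Then $1/w_S$ decreases as $S$ grows.

**Lemma 4.** *Let $S$ be finite and $0<\delta\le1$. For all $M\ge M_0(S,\delta)$ there is a kernel $K$ of degree $M$, depending only on $S,\delta,M$, with the following properties.*

*(a) $K(\omega,\omega)=1$ for every $\omega\in\mathbb T$.*

*(b) For every $\omega\in F_S$,*
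$$\frac M\pi\int_{F_S}K(\omega,\lambda)^2d\lambda\le\frac1{w_S(\omega)}+\delta,\qquad M\int_{\lambda\in F_S,\ |\lambda-\omega|>M^{-1/2}}K(\omega,\lambda)^2d\lambda\le\delta .$$

*(c) If $H(\mathbb T)\le M$ and $V_a(H)\le M^5$ for all $a\in S$, then*
$$\iint_{(F_S\times F_S)^c}K^2\,dH\,dH\le M^{-2}.$$

*Proof.* We build one kernel for each filter and then combine them. Constants do not depend on $M$ or $H$.

*One filter.* Fix $a=(p,\rho)$ and a sine polynomial $\psi_a$, to be chosen below. Put $x=\rho p(\omega)$, $\tilde x=\rho p(\lambda)$ and $N=\lfloor(M-\deg\psi_a)/d\rfloor-1$. Define
$$L_N=\frac1N\sum_{k=1}^N\big\{T_k(x)T_k(\tilde x)+(1-x\tilde x)U_{k-1}(x)U_{k-1}(\tilde x)\big\},$$
$$A_a(\omega,\lambda)=\tfrac14\{\psi_a(\omega)+\psi_a(\lambda)\}\,(x-\tilde x)\cot\Big(\frac{\omega-\lambda}2\Big)\,L_N .$$
The factor $(x-\tilde x)\cot\{(\omega-\lambda)/2\}$ is a trigonometric polynomial of degree at most $d$ in each variable. So $A_a$ is a kernel of degree $M$. Pell's identity $T_k^2+(1-x^2)U_{k-1}^2=1$ shows that $L_N=1$ on the diagonal. Hence the diagonal of $A_a$ is $\varphi_a=\rho\psi_ap'$, on the whole circle.

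On $F_a\times F_a$ write $x=\cos\theta$ and $\tilde x=\cos\tilde\theta$. Both angles lie in a compact subinterval of $(0,\pi)$. The function $\beta=(1-x\tilde x)/(\sin\theta\sin\tilde\theta)$ is continuous there and equals one on the diagonal. We have
$$L_N=\frac{1+\beta}{2N}\sum_{k=1}^N\cos k(\theta-\tilde\theta)+\frac{1-\beta}{2N}\sum_{k=1}^N\cos k(\theta+\tilde\theta).$$
The second term is $O(1/N)$. Summing the first gives $|L_N|\le C/(1+N|x-\tilde x|)$, and therefore
$$|A_a(\omega,\lambda)|\le\frac C{1+M|\omega-\lambda|}\qquad\text{on }F_a\times F_a. \tag{4.1}$$
Write $\operatorname{sinc}t=(\sin t)/t$. Since $N\sim M/d$ and $|\theta'|=d\,w_a$, we also get
$$A_a(\omega,\omega+s/M)-\varphi_a(\omega)\operatorname{sinc}\{w_a(\omega)s\}\to0, \tag{4.2}$$
uniformly for bounded $s$ with both arguments in $F_a$.

*Combining the filters.* Put $\varphi_0=1-\sum_{a\in S}\varphi_a$, $w_0=1$ and $M'=M-\deg\varphi_0$. The kernel
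$$A_0(\omega,\lambda)=\frac{\varphi_0(\omega)+\varphi_0(\lambda)}{2(2M'+1)}\sum_{|t|\le M'}e^{it(\omega-\lambda)}$$
satisfies (4.1) and (4.2) on all of $\mathbb T^2$. Set $K=A_0+\sum_{a\in S}A_a$. Property (a) is immediate, and (4.1) gives the second part of (b).

By (4.1), (4.2), Minkowski's inequality and $\int\operatorname{sinc}^2=\pi$, uniformly on $F_S$,
$$\frac M\pi\int_{F_S}K^2d\lambda\le\Big(\sum_{a\in S\cup\{0\}}\frac{|\varphi_a|}{\sqrt{w_a}}\Big)^2+o(1). \tag{4.3}$$
For $a\in S$ the ratio is read as zero where $w_a=0$. It equals $|\psi_a|$ times a fixed bounded function. The sum in (4.3) thus depends continuously on the $\psi_a$ in the uniform norm on $F_S$.

For small $\eta>0$, the relatively open sets $\{w_a>(1-\eta)w_S\}$, $a\in S\cup\{0\}$, cover $F_S$. Take an even continuous partition of unity $(\chi_a)$ subordinate to them. For $a\in S$, the derivative $p'$ is bounded away from zero on the support of $\chi_a$. Thus $\chi_a/(\rho p')$ is odd and continuous on $F_S$, and can be approximated uniformly there by a sine polynomial $\psi_a$. The sum in (4.3) is then uniformly close to
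$$\sum_a\chi_a/\sqrt{w_a}\le\{(1-\eta)w_S\}^{-1/2}.$$
Fixing $\eta$ and the $\psi_a$ suitably proves the first part of (b).

*The remaining region.* Put $e_a=\exp\{\lfloor M/d\rfloor\alpha(\rho p)\}\ge1$. By (2.7), $|A_a|\le CM^2e_a(\omega)e_a(\lambda)$ everywhere. On $F_a$ we have $e_a=1$. Off $F_a$, the difference $\alpha(p)-\alpha(\rho p)$ is bounded below by a positive constant. There (2.7) gives $e_a\le Ce^{-cM}|T_{\lfloor M/d\rfloor}(p)|$ for some $c>0$, so
$$H(F_a^c)\le\int_{F_a^c}e_a^2\,dH\le Ce^{-2cM}V_a(H).$$
Under the assumptions of (c), the integral of $A_a^2$ outside $F_a\times F_a$ is therefore exponentially small. Inside $F_a\times F_a$ the kernel $A_a$ is bounded, and $A_0$ is bounded everywhere. Finally, the complement of $F_S\times F_S$ has exponentially small $H\otimes H$ measure. This proves (c). ∎

### 4.2. Letting the data choose the filters

Enumerate the filters once and for all as $a=1,2,\ldots$. Choose integers $j=j_n\to\infty$ so slowly that, for large $n$, $2^j\le\log n$ and
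$$M=\lfloor(n-1)/2\rfloor-j\ \ge\ \max_{S\subset\{1,\ldots,j\}}M_0(S,1/j).$$
This choice does not involve $g$, $\tau$ or $h$. Let $K_S$ be the kernel from Lemma 4 with $\delta=1/j$. For a cosine polynomial $f$ of degree less than $j$, put
$$K_S^f(\omega,\lambda)=\tfrac12\{f(\omega)+f(\lambda)\}K_S(\omega,\lambda).$$
By (2.3), $K_S^f[y]$ is exactly unbiased for $\int f\,dH$ under every $H$.

The statistic $X_a=T_{\lfloor M/d\rfloor}(p)[y]$ is centred normal with variance $V_a=V_a(G_n)>0$. It therefore tests the condition in Lemma 4(c). For $0\le\kappa\le1$, let
$$\hat S(\kappa)=\{a\le j:\ X_a^2\le M^{1+\kappa}\}.$$
We average over $\kappa$, which removes the effect of borderline decisions. With $\hat C(k)$ the ordinary sample covariance, define
$$\tilde C(k)=\int_0^1K_{\hat S(\kappa)}^{\cos(k\,\cdot)}[y]\,d\kappa,$$
$$\tilde I_n(\omega)=I_n(\omega)+\frac1{2\pi}\sum_{|k|<j}\Big(1-\frac{|k|}j\Big)\{\tilde C(k)-\hat C(k)\}\cos k\omega .$$
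This is the corrected periodogram. Let $\hat g$ be the Fejér mean of order $j$ of $I_n$. The focus estimator and its variance estimator are
$$\tilde\mu=\int h\tilde I_n\,d\omega,\qquad \hat v=4\pi\int\frac{h^2\hat g^2}{w_{\hat S(0)}}\,d\omega .$$

**Theorem 2.** *Assume the model of Section 2.1, and let $h$ be even and of bounded variation. There are numbers $v_n$ with $\limsup v_n\le v^*$ such that the following holds. For every sequence of spectral measures $G_n'$ whose Gaussian laws for the $n$ observations are contiguous to those under $G_n$,*
$$\mathbb E_{G_n'}\exp\big[it\sqrt n\{\tilde\mu-\mu(G_n';h)\}\big]-e^{-v_nt^2/2}\to0\qquad\text{for all real }t.$$
*If (R) holds, then $v_n\to v^*$, and under every such sequence*
$$\sqrt n\{\tilde\mu-\mu(G_n';h)\}\to_d{\rm N}(0,v^*)\quad\text{and}\quad\hat v\to_pv^*.$$

*Proof.* Let $h_j$ be the Fejér mean of order $j$ of $h$. Then $\|h_j\|_\infty\le\|h\|_\infty$, $\|h_j'\|_\infty\le j\|h\|_\infty$ and $h_j\to h$ almost everywhere. The total variation of $h_j$ is at most that of $h$. By construction,
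$$\tilde\mu=\int(h-h_j)I_n\,d\omega+\int_0^1K^{h_j}_{\hat S(\kappa)}[y]\,d\kappa. \tag{4.4}$$
Call $S$ *safe* if it is contained in $S^+=\{a\le j:V_a\le M^5\}$. Put $t_n(\Lambda)=\|g_n1\{g_n>\Lambda\}\|_2$, and note that $\limsup_nt_n(\Lambda)\to0$ as $\Lambda\to\infty$. Steps 1 and 2 are carried out under $G_n$.

*Step 1: safe sets.* The product $\frac14\{h_j(\omega)+h_j(\lambda)\}^2g_n(\omega)g_n(\lambda)$ is at most
$$\tfrac12\{(h_jg_n)^2(\omega)+(h_jg_n)^2(\lambda)\}+\tfrac18\{h_j(\omega)-h_j(\lambda)\}^2\{g_n^2(\omega)+g_n^2(\lambda)\}.$$
Insert this in (2.3) on $F_S\times F_S$ and use Lemma 4(b). Splitting at $|\omega-\lambda|=M^{-1/2}$ shows that the second term contributes $O\{M^{-1}(j^2/M+1/j)\}$. Lemma 4(c) handles the complement of $F_S\times F_S$. Since $n/M\to2$ and $h_jg_n\to hg$ in $L^2$,
$$n\operatorname{Var}K_S^{h_j}[y]\le4\pi\int\frac{h^2g^2}{w_S}\,d\omega+o(1), \tag{4.5}$$
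uniformly over safe $S$.

Next we bound the operator norm of $K_S^{h_j}$ on $L^2(G_n)$. Remove three parts of the kernel in turn:

* The part outside $F_S\times F_S$ has squared Hilbert–Schmidt norm $O(M^{-2})$.
* The part with $|\omega-\lambda|>M^{-1/2}$ has squared Hilbert–Schmidt norm $O\{1/(jM)\}$.
* The part where $g_n(\omega)$ or $g_n(\lambda)$ exceeds $\Lambda$ has squared Hilbert–Schmidt norm $O\{t_n(\Lambda)/M\}$.

The last two bounds follow from Lemma 4(b) and the Cauchy–Schwarz inequality. By Schur's test, what remains has operator norm at most
$$\Lambda\|h\|_\infty\sup_{\omega\in F_S}\int_{\lambda\in F_S,\ |\lambda-\omega|\le M^{-1/2}}|K_S|\,d\lambda=O(\Lambda M^{-3/4}).$$
Letting $n\to\infty$ and then $\Lambda\to\infty$ gives
$$\max_{S\ {\rm safe}}\|K_S^{h_j}\|_{\rm op}=o(n^{-1/2}). \tag{4.6}$$

*Step 2: the selection.* Define the nonrandom sets $S(\kappa)=\{a\le j:V_a\le M^{1+\kappa}\}$, and put
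$$A_n=\int_0^1K^{h_j}_{S(\kappa)}\,d\kappa,\qquad v_n=n\operatorname{Var}A_n[y].$$
Each $X_a^2/V_a$ is $\chi_1^2$. With probability tending to one, all $j$ of these ratios exceed $M^{-3}$, and then every $\hat S(\kappa)$ is safe. The set of $\kappa$ with $\hat S(\kappa)\ne S(\kappa)$ has length at most
$$\sum_{a\le j}\frac{|\log(X_a^2/V_a)|}{\log M}=O_p(j/\log n).$$
There are at most $2^j$ safe sets, and their estimators have the common mean $\int h_j\,dG_n$. By (4.5), their largest deviation from this mean is $O_p(2^{j/2}n^{-1/2})$. As $j2^{j/2}/\log n\to0$,
$$\int_0^1K^{h_j}_{\hat S(\kappa)}[y]\,d\kappa=A_n[y]+o_p(n^{-1/2}). \tag{4.7}$$

Call a filter feasible if its polynomial $p$ is feasible. For such a filter, (2.1) and (2.7) give
$$V_a\le G(\mathbb T)+2\pi\varepsilon_n\exp\{(n/d)\max\alpha(p)\}=O(1).$$
So any fixed finite set $S_0$ of feasible filters is eventually contained in every $S(\kappa)$. By (4.5) and convexity of the variance,
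$$\limsup v_n\le4\pi\int h^2g^2/w_{S_0}\,d\omega .$$
Every feasible polynomial is a limit of feasible rational polynomials of the same degree, and $\rho$ may be taken close to one. Lemma 2 and monotone convergence therefore give
$$\inf_{S_0}\,4\pi\int h^2g^2/w_{S_0}\,d\omega\le v^*. \tag{4.8}$$
For $\tau=0$, (4.8) holds with $S_0$ empty. Hence $\limsup v_n\le v^*$. By (4.6), also $\|A_n\|_{\rm op}=o(n^{-1/2})$.

*Step 3: contiguous alternatives.* Let $\Sigma'=\Sigma_n(G_n')$, and let $1+\delta_i$ be the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Contiguity keeps the Hellinger affinity
$$\prod_i\Big\{1-\frac{\delta_i^2}{(2+\delta_i)^2}\Big\}^{1/4}$$
away from zero. Thus the $\delta_i$ are bounded and $\sum\delta_i^2=O(1)$. In particular $\Sigma'\preceq C\Sigma$. Also $D=(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})^{1/2}$ satisfies $\|D-{\rm Id}\|_F=O(1)$, where $\|\cdot\|_F$ is the Frobenius norm.

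Let $\mathbf A$ be the matrix of $A_n[y]$ in the coordinates $\Sigma^{-1/2}y$. Under $G_n'$, the same statistic is a form in standard normals with matrix $D\mathbf AD$, and
$$\|D\mathbf AD-\mathbf A\|_F=O(\|\mathbf A\|_{\rm op})=o(n^{-1/2}).$$
Its mean is exactly $\int h_j\,dG_n'$. So (2.4) holds under $G_n'$ with this centring and the same $v_n$. Contiguity carries (4.7) over to $G_n'$.

*Step 4: the periodogram term.* Put $f=h-h_j$. We show that, under $G_n'$,
$$\int fI_n\,d\omega-\int f\,dG_n'=o_p(n^{-1/2}). \tag{4.9}$$
Write $\int fI_n=y^{\rm t}Ry$. The Toeplitz matrix $R$ has $\|R\|_{\rm op}\le\|f\|_\infty/n$ and $\|R\|_F\le Cn^{-1/2}\|f\|_2$. Use $\Sigma'\preceq C\Sigma$ and split $g_n$ at level $\Lambda$. The standard deviation in (4.9) is then at most
$$C\|R\Sigma\|_F\le Cn^{-1/2}\{\Lambda\|f\|_2+\|f\|_\infty t_n(\Lambda)\}.$$
This holds for every $\Lambda$, so the standard deviation is $o(n^{-1/2})$.

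The bias is $\int(\Phi_n*f-f)\,dG_n'$, where $\Phi_n$ is the Fejér kernel. Put $\eta_x(\lambda)=(1+n|\lambda-x|)^{-1}$. For an arc $\Gamma$ with endpoints $x_1,x_2$, we have $|\Phi_n*1_\Gamma-1_\Gamma|\le C(\eta_{x_1}+\eta_{x_2})$. The function $f$ is a constant plus a signed mixture of such indicators, with bounded total weight. The bias is therefore at most $C\sup_x\int\eta_x\,dG_n'$ in absolute value.

Now $\eta_x\le C\,\Phi_n*\eta_x$. Moreover $\Sigma'\preceq C\Sigma$ implies $\Phi_n*G_n'\le C\,\Phi_n*g_n$, since these are the two expected periodograms. Thus
$$\int\eta_x\,dG_n'\le C\int\eta_x\,(\Phi_n*g_n)\,d\lambda\le C\Big\{\frac{\Lambda\log n}n+\frac{t_n(\Lambda)}{\sqrt n}\Big\}.$$
This proves (4.9). Together with (4.4) and Step 3, it gives the first assertion.

*Step 5: the consequences of (R).* The kernel $A_n$ has diagonal $h_j$. Theorem 1(iii) gives $\liminf v_n\ge v^*$, so $v_n\to v^*$.

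Under $G_n$, the sample covariances at lags below $j$ have mean squared error $O(1/n)$, uniformly in the lag. Hence $\|\hat g-g\|_2\to_p0$. For any fixed finite set $S_0$ of feasible filters, $S_0\subset\hat S(0)\subset S^+$ with probability tending to one. Consequently
$$4\pi\int\frac{h^2g^2}{w_{S^+}}\,d\omega-o_p(1)\le\hat v\le4\pi\int\frac{h^2g^2}{w_{S_0}}\,d\omega+o_p(1).$$
By (4.5) and Theorem 1(iii), applied to $K^{h_j}_{S^+}$, the leading term on the left has lower limit at least $v^*$. By (4.8), the leading term on the right can be brought below any number exceeding $v^*$. So $\hat v\to_pv^*$ under $G_n$, and by contiguity under $G_n'$. ∎

**Remark 2.** The alternatives in Theorem 2 need have neither a gap nor a density. For example, the autoregression of order $n-1$ that matches the first $n$ covariances of $G$ has a strictly positive spectrum, and gives the data exactly the same law as $G$ does.

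## 5. Parametric versus nonparametric

### 5.1. When is the periodogram efficient?

A vanishing noise floor leaves the limiting variance (1.1) of $\hat\mu_{\rm np}$ unchanged. Lemma 1 and Theorems 1 and 2 therefore give the following.

**Corollary 1.** *In the setting of Theorem 2, suppose $v_{\rm np}>0$. If $E\ne\mathbb T$ and $\tau>0$, then*
$$\limsup v_n\le v^*\le\frac{v_{\rm np}}{1+\gamma}<v_{\rm np}.$$
*Under (R), the integrated periodogram is asymptotically efficient if and only if $E=\mathbb T$ or $\tau=0$.*

### 5.2. The FIC with an efficient benchmark

Assume (R). Since $\tilde I_n$ does not depend on $h$, the Cramér–Wold device shows that $\int h_1\tilde I_n,\ldots,\int h_k\tilde I_n$ are jointly asymptotically normal. The limiting covariances are
$$4\pi\int_Eh_ih_l\,g^2/w\,d\omega,$$
and polarising $\hat v$ estimates them consistently.

The delta method extends this to smooth functions of finitely many such integrals. This covers correlations. It also covers the focus estimator $\tilde\mu_{\rm pm}$ from an autoregression of fixed order, fitted by the Yule–Walker equations to $\tilde I_n$. For these candidates, the joint limit in Proposition 2 of Hermansen, Hjort and Jullum (2015) holds with $g^2$ replaced by $g^2/w$ in the variances and covariances.

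Let $\hat v_{\rm pm}$ and $\hat v_c$ be the resulting estimates of the parametric variance and of its covariance with $\tilde\mu$. Their criterion becomes
$${\rm FIC}_{\rm np}=\frac{\hat v}n,\qquad {\rm FIC}_{\rm pm}=\max\Big\{0,\ (\tilde\mu_{\rm pm}-\tilde\mu)^2-\frac{\hat v_{\rm pm}+\hat v-2\hat v_c}n\Big\}+\frac{\hat v_{\rm pm}}n .$$
The nonparametric score now estimates the information bound, whether or not the spectrum has gaps.

### 5.3. A low-pass series

Let $g=\sigma^2/(2\Omega)$ on $[-\Omega,\Omega]$ and zero elsewhere, with no noise. Take the focus to be the variance $\sigma^2$. Condition (R) holds, and the equilibrium density of the arc is
$$w(\omega)=\frac{\cos(\omega/2)}{\{\sin^2(\Omega/2)-\sin^2(\omega/2)\}^{1/2}} .$$
The substitution $x=\sin(\omega/2)$ gives $\int_{-\Omega}^\Omega d\omega/w=2\pi\{1-\cos(\Omega/2)\}$. Hence
$$v_{\rm np}=\frac{2\pi}{\Omega}\,\sigma^4,\qquad v^*=\frac{2\pi^2\{1-\cos(\Omega/2)\}}{\Omega^2}\,\sigma^4 .$$

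Compare these with the correct parametric model in which only $\sigma^2$ is unknown. Its maximum likelihood estimator is distributed as $\sigma^2\chi_n^2/n$. Its Whittle estimator, with the Whittle integral restricted to the band, is $\int_{-\Omega}^\Omega I_n$ and has limiting variance $v_{\rm np}$. The table gives the limiting variances divided by $\sigma^4$. In the last column $\Omega\to0$ after $n\to\infty$.

| Estimator | $\Omega=\pi$ | $\Omega=\pi/2$ | $\Omega=\pi/10$ | $\Omega\to0$ |
|---|---|---|---|---|
| Raw periodogram | 2 | 4 | 20 | $\infty$ |
| Whittle, correct model | 2 | 4 | 20 | $\infty$ |
| Corrected periodogram | 2 | 2.343 | 2.462 | $\pi^2/4$ |
| Maximum likelihood, correct model | 2 | 2 | 2 | 2 |

Measured against the raw periodogram, knowing the shape of the spectrum appears to be worth a factor $\pi/\Omega$. Its actual worth is at most $\pi^2/8\approx1.23$. For every $\Omega<\pi$, the nonparametric estimator also beats the Whittle estimator in the correct one-parameter model.

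## 6. Concluding remarks

### 6.1. Precision and computation

The filters have exponentially large coefficients, and the gain requires correspondingly precise data. Theorem 1 with $\tau=0$ shows that this is a feature of the problem: no estimator has a first-order gain in the local minimax sense when the noise floor vanishes subexponentially. Our construction establishes attainability and is not tuned for moderate samples. The sequence $j_n$ grows very slowly, and $\tilde I_n$ need not be nonnegative.

### 6.2. Irregular spectra

The upper bound holds for every $g\in L^2$, while the matching lower bound uses (R). We have not determined the exact limit when (R) fails. Nor do we treat fixed spectra with a singular part, or with a density outside $L^2$.

### 6.3. Trends and non-Gaussian series

The exact unbiasedness of $K_S^f[y]$ needs only zero mean and second-order stationarity. The variance formulae and the lower bound use Gaussianity. Estimated trends need separate treatment, because a detrending error with energy inside a gap is amplified by the filters.
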